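# The price of causality in adaptive observer design for discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare adaptive observers with smoothers, which see the whole measurement record, for discrete-time nonlinear systems whose unknown parameters drift in a known box. Both are rated by their $\ell_1$ gain from the parameter increments and disturbances to the estimation error. Assuming that a Lipschitz, contractive observer exists when the parameters are known, we construct an infinite-dimensional adaptive observer whose gain is $O(\sqrt{\log T}\,(1+\gamma))$ for every input and every horizon $T$. Here $\gamma$ is the best smoother gain for that input. The factor $\sqrt{\log T}$ is optimal, even among systems of any prescribed finite smoothness. When one state component is estimated, an unbounded factor is needed already for a Takagi-Sugeno model that is affine in its parameter.

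## 1. Introduction

An adaptive observer reconstructs the state of a system whose model contains unknown parameters. The classical nonlinear designs (Cho and Rajamani, 1997; Besançon, 2000) work in continuous time with constant parameters. Srinivasarengan et al. (2017) consider discrete time and let the parameters vary between known bounds. They absorb the parameters into the weighting functions of a Takagi-Sugeno (T-S) model, where they become unmeasured premise variables. Their design aims at an $\mathbb L_2$ bound in which the state, the input, the parameter and its increment all count as perturbations. Of these four, only the increment vanishes for a time-invariant plant, so one would like to remove the other three.

Two things can prevent this. The measurements may not determine the state at all, or they may determine it too late. The first obstacle affects every estimator, while the second disappears for a smoother. This paper asks how large the second obstacle can be: *if the state can be recovered in hindsight with an error proportional to the parameter drift, how well can it be recovered in real time?*

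For linear systems and quadratic criteria, causal and noncausal estimators are compared in regret-optimal filtering (Sabag and Hassibi, 2021). For nonlinear systems, Chong et al. (2015) supervise a bank of observers under persistent excitation. Muntwiler et al. (2023) dispense with excitation, but assume that some estimator converges exponentially, uniformly in the input. This fails already for $x_{k+1}=\theta u_k$, $y_k=x_k$. Doron-Arad et al. (2026) obtain a finite cumulative prediction error for nonlinear parametrizations, when the parameter is constant and each predicted value is revealed at once.

Drifting parameters can be followed by chasing convex sets or functions (Sellke, 2020; Argue et al., 2020). Yu et al. (2023) use this approach for linear systems with measured state. However, the output residuals need not be convex when the parameter enters nonlinearly or multiplies unmeasured states. The general substitute is an algorithm for metrical task systems. On $n$ points its best competitive ratio is $O(\log^2 n)$ (Bubeck et al., 2019) and never less than order $\log n$ (Bubeck et al., 2023). On a parameter grid of size polynomial in the horizon $T$, the first of these bounds would lead to a factor $\log^2T$.

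In this paper, we show that the worst-case factor has order $\sqrt{\log T}$. The upper bound holds whenever the parameters lie in a box and a Lipschitz, contractive observer exists for known parameters. It holds input by input, with no excitation or matching condition. The lower bound holds for $C^r$ systems, for each finite $r$. For one state component of a parameter-affine T-S model, we prove a lower bound of order $\sqrt{\log\log T}$.

The construction borrows work functions and multiscale entropy from online algorithms (Coester and Lee, 2019). Its nested soft minimum has the form of the Parisi recursion (Talagrand, 2006). The ingredients that appear to be new are a quadratic term that accounts for errors not yet revealed by the output, and a moment inequality for Gamma-distributed steps that controls this term.

The paper is organized as follows. Section 2 collects notation and known results, and Section 3 formulates the problem. Section 4 treats the estimation of an unmeasured function of a time-varying parameter, and Section 5 turns that result into an adaptive observer. Section 6 gives the worst-case examples, and Section 7 concludes.

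## 2. Preliminaries

### 2.1. Notations

The number of parameters is $d$, and their bounds are normalized to $\Omega=[0,1]^d$. Throughout, $|\cdot|$ is the $\ell_1$ norm, and Lipschitz constants refer to it. A *path* is a sequence $\boldsymbol\theta=(\theta_0,\dots,\theta_n)$ in $\Omega$. We write $\Delta\theta_k=\theta_{k+1}-\theta_k$ and $\operatorname{Var}\boldsymbol\theta=\sum_{k<n}|\Delta\theta_k|$.

For a continuous kernel $\Gamma$ on $\Omega^2$ and signed measures $\mu,\mu'$, put
$$\Gamma\mu(\theta)=\int\Gamma(\theta,\theta')\,\mu(d\theta'),\qquad \Gamma(\mu,\mu')=\int\Gamma\mu'\,d\mu .$$
The letter $c$ denotes positive constants that may change from line to line. They never depend on the horizon, the input or the measurements. In a symmetric matrix, $*$ is the block determined by symmetry.

### 2.2. Preliminary Results

**Lemma 1** (see Tsybakov, 2009, Section 2.4). *For probability densities $q,q'$, the Hellinger distance $\mathsf H=\|\sqrt q-\sqrt{q'}\|_{L_2}$ satisfies $\mathsf H^2\le\int q\log(q/q')$. By the Cauchy-Schwarz inequality, it also satisfies*
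$$\int|\phi|\,|q-q'|\le \mathsf H\,\big(\|\phi\|_{L_2(q)}+\|\phi\|_{L_2(q')}\big).$$

**Lemma 2** (Schauder-Tychonoff). *Every weakly continuous map from the probability measures on $\Omega$ to themselves has a fixed point.*

**Lemma 3** (Sellke, 2020, Theorem 1.1). *Let convex functions $f_k:\mathbb R^d\to[0,\infty)$ be revealed one at a time. One can choose $\hat\theta_k$ from $f_0,\dots,f_k$ so that, with $\hat\theta_{-1}=0$ and for every $n$, the sum $\sum_{k\le n}(f_k(\hat\theta_k)+|\hat\theta_k-\hat\theta_{k-1}|)$ is at most $d+1$ times its minimum over all sequences.*

## 3. System Model and Problem Formulation

### 3.1. System Model Structure

Consider the system
$$x_{k+1}=F(x_k,u_k,\Theta_k)+w_k,\qquad y_k=Cx_k+\nu_k,\qquad s_k=Hx_k, \tag{1}$$
with $x_k\in\mathcal X\subseteq\mathbb R^{n_x}$, $u_k\in\mathcal U$ and $\Theta_k\in\Omega$. The map $F$ takes its values in $\mathcal X$. A *trajectory* is a solution of (1) that respects these constraints, with arbitrary disturbances $w_k,\nu_k$. The signal to be estimated is $s_k$, and $H=I$ gives the full state.

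A T-S model corresponds to $F=\sum_i h_i(x,u,\Theta)(A_ix+B_iu)$, where the weighting functions $h_i$ may depend on unmeasured variables. We assume that the problem with known parameters has been solved.

**Assumption 1.** There are a map $G:\mathcal X\times\mathcal U\times\mathbb R^{n_y}\times\Omega\to\mathcal X$, a norm $\|\cdot\|$ and $\rho<1$ such that $G(x,u,Cx,\theta)=F(x,u,\theta)$ and
$$\|G(z,u,y,\theta)-G(z',u,y',\theta')\|\le\rho\|z-z'\|+c\,(|y-y'|+|\theta-\theta'|).$$

In particular, $F$ is Lipschitz in $(x,\theta)$. Corollary 1 below gives a linear matrix inequality (LMI) that implies this assumption.

### 3.2. Observers, Smoothers and Their Gains

Fix an initial guess $\bar x\in\mathcal X$. The total perturbation of a trajectory on $[0,T]$ is
$$\mathcal J=1+|x_0-\bar x|+\sum_{k<T}\big(|\Delta\Theta_k|+|w_k|\big)+\sum_{k\le T}|\nu_k| .$$
The term $1$ accounts for the unknown initial parameter.

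An *observer* computes $\hat s_k$ from $(u_j,y_j)_{j<k}$. A *smoother* computes it from the whole record on $[0,T]$. An estimator of either kind has *gain* $\gamma$ for the horizon $T$ and the input sequence $u$ if
$$\sum_{k\le T}|\hat s_k-s_k|\le\gamma\,\mathcal J$$
on every trajectory with that input. Let $\gamma_T(u)$ be the infimum of the gains of all smoothers. No observer can do better, and the problem is to determine how close an observer can come.

**Remark 1.** With squared signals the gap is polynomial for a simple reason. Take $x_{k+1}=\Theta_ku_k$, $y_k=x_k$, and let $u$ consist of $n$ unit pulses spaced $n$ steps apart. At each pulse, let $\Theta$ be whichever of $0$ and $1$ is farther from the observer's next estimate, and interpolate linearly in between. The error energy is then at least $n/4$, although $\sum|\Delta\Theta_k|^2\le1$ and the smoother $\hat x_k=y_k$ is exact. This is why we use $\ell_1$.

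### 3.3. Frozen-Parameter Representation

Run the observer of Assumption 1 for every constant parameter value:
$$z_0(\theta)=\bar x,\qquad z_{k+1}(\theta)=G(z_k(\theta),u_k,y_k,\theta).$$
By contraction, there is $\ell\ge1$, independent of $k$ and of the data, such that $z_k$, $Cz_k$ and $Hz_k$ are $\ell$-Lipschitz. Define the residuals
$$f_0=0,\qquad f_k(\theta)=\ell^{-1}|y_{k-1}-Cz_{k-1}(\theta)|\quad(k\ge1). \tag{2}$$
They are 1-Lipschitz, and both $z_k$ and $f_k$ are available to an observer at time $k$. For a path $\boldsymbol\theta=(\theta_0,\dots,\theta_n)$, put
$$\operatorname{cost}\boldsymbol\theta=\operatorname{Var}\boldsymbol\theta+\sum_{k\le n}f_k(\theta_k). \tag{3}$$

**Lemma 4.** *Under Assumption 1, the following hold.*

*(i) Every trajectory on $[0,T]$ satisfies*
$$\sum_{k\le T}|x_k-z_k(\Theta_k)|+\operatorname{cost}(\Theta_0,\dots,\Theta_T)\le c\,\mathcal J.$$

*(ii) For every $n\le T$ and any two paths on $[0,n]$,*
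$$\sum_{k\le n}|Hz_k(\theta_k)-Hz_k(\theta_k')|\le c\,\gamma_T(u)\,\big(1+\operatorname{cost}\boldsymbol\theta+\operatorname{cost}\boldsymbol\theta'\big).$$

*Proof.* Part (i) follows by summing the inequalities
$$\|x_{k+1}-z_{k+1}(\Theta_{k+1})\|\le\rho\|x_k-z_k(\Theta_k)\|+c\,(|w_k|+|\nu_k|+|\Delta\Theta_k|),$$
$$f_{k+1}(\Theta_{k+1})\le|\Delta\Theta_k|+|\nu_k|+c\,|x_k-z_k(\Theta_k)|.$$

For (ii), we construct two trajectories with input $u$ and a common output. Up to time $n$, their parameters are $\theta_k,\theta'_k$ and their states are $z_k(\theta_k),z_k(\theta_k')$. After time $n$, both have parameter $\theta_n$ and follow the undisturbed solution issued from $z_n(\theta_n)$. The common output is $y_k$ for $k<n$, and the noise-free output of the first trajectory for $k\ge n$.

For $k<n$, the disturbances of the first trajectory satisfy
$$|\nu_k|\le\ell\,\big(f_{k+1}(\theta_{k+1})+|\Delta\theta_k|\big),\qquad |w_k|\le c\,(|\nu_k|+|\Delta\theta_k|),$$
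where the second bound uses $G(z,u,Cz,\theta)=F(z,u,\theta)$. The same bounds hold for the second trajectory. The only other nonzero perturbations are $\nu_n'$, $w_n'$ and $\Delta\Theta_n'$. They are bounded by $c$, because $z_n$ and $F$ are Lipschitz.

Hence $\mathcal J\le c(1+\operatorname{cost}\boldsymbol\theta)$ and $\mathcal J'\le c(1+\operatorname{cost}\boldsymbol\theta')$. A smoother returns the same estimate on both trajectories, so the triangle inequality gives (ii). ∎

## 4. Estimation of an Unmeasured Function of a Time-Varying Parameter

In this section, $g_k:\Omega\to\mathbb R^{n_s}$ and $f_k:\Omega\to[0,\infty)$ are arbitrary 1-Lipschitz maps, and the cost of a path is given by (3). We wish to estimate $g_k(\theta_k)$, a value that is never revealed. The ambiguity left by the data at time $n$ is
$$\operatorname{Amb}_n=\max_{\boldsymbol\theta,\boldsymbol\theta'}\Big\{\sum_{k\le n}|g_k(\theta_k)-g_k(\theta'_k)|-\operatorname{cost}\boldsymbol\theta-\operatorname{cost}\boldsymbol\theta'\Big\}.$$

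**Theorem 1.** *For every integer $N\ge2$, there is a rule that computes $\hat g_k$ from the 1-Lipschitz maps $(g_j,f_j)_{j\le k}$ and satisfies*
$$\sum_{k\le n}|\hat g_k-g_k(\theta_k)|\le\operatorname{Amb}_n+2\sum_{k\le n}f_k(\theta_k)+c\sqrt{\log N}\,(1+\operatorname{Var}\boldsymbol\theta) \tag{4}$$
*for every $n<N$ and every path $\boldsymbol\theta$. The constant $c$ depends only on $d$.*

*Proof.* Let $K\ge3$ be the least integer for which $\varepsilon:=16d^2K^22^{-K}\le1/N$. Then $K\le c\log N$. Put
$$\tau_j=4d\,2^{-j}\quad(1\le j\le K),\qquad \lambda=\frac1{4000\,d\sqrt K},$$
and note that $\tau_K<1$. We first construct a potential and prove three estimates for it, and then define the rule.

**A multiscale potential.** Under a reference law $\mathbb P$, let $\omega_j=(\omega_j^+,\omega_j^-)\in(0,\infty)^{d}\times(0,\infty)^d$, $1\le j\le K$, have independent coordinates with the Gamma density $a^{K-1}e^{-a}/(K-1)!$. Put
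$$\zeta_j=\omega_j^+-\omega_j^-,\qquad \zeta_0=0,\qquad X=\sum_{j=1}^K\tau_j\zeta_j .$$
Let $\Pi:\mathbb R^d\to\Omega$ be the folding map $(\Pi x)_i=\operatorname{dist}(x_i,2\mathbb Z)$, which is 1-Lipschitz. For a continuous function $W$ on $\Omega$, define
$$U_K=W(\Pi X),\qquad U_{j-1}=-\tau_j\log\mathbb E_{\mathbb P}\big[e^{-U_j/\tau_j}\mid\omega_1,\dots,\omega_{j-1}\big],\qquad \Phi(W)=U_0 .$$
Each step of this recursion is monotone and commutes with the addition of constants. Each $U_j$ lies between $\min W$ and $\max W$, and depends only on $\sum_{i\le j}\tau_i\zeta_i$.

Let $\mathbb Q_W$ be the law under which $\omega_j$, given its predecessors, has density $e^{(U_{j-1}-U_j)/\tau_j}$ with respect to $\mathbb P$. Let $\mu_W$ be the law of $\Pi X$ under $\mathbb Q_W$. The density $d\mathbb Q_W/d\mathbb P$ is bounded and depends continuously on $W$ in the uniform norm.

For two functions $W,W'$, let $\kappa_j\ge0$ be the expected conditional relative entropy of $\mathbb Q_W$ with respect to $\mathbb Q_{W'}$ at step $j$. Thus
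$$\tau_j\kappa_j=\mathbb E_{\mathbb Q_W}\big[(U_{j-1}-U'_{j-1})-(U_j-U_j')\big].$$
These terms telescope:
$$D(W,W'):=\sum_j\tau_j\kappa_j=\Phi(W)-\Phi(W')-\int(W-W')\,d\mu_W. \tag{5}$$
Let $\mathsf H_m(W,W')$ be the Hellinger distance between the two laws of $(\omega_1,\dots,\omega_m)$. Lemma 1 gives $\mathsf H_m^2\le\sum_{j\le m}\kappa_j$. Since $\sum_{m\ge j}\tau_m\le2\tau_j$,
$$\sum_{m=1}^K\tau_m\mathsf H_m(W,W')^2\le2D(W,W'). \tag{6}$$

**Bounds for consecutive steps.** We claim that every 2-Lipschitz $W$ satisfies
$$\big(\mathbb E\,|\zeta_m-\zeta_{m-1}|^2\big)^{1/2}\le60\,d\sqrt K\qquad(1\le m\le K), \tag{7}$$
where $\mathbb E$ denotes expectation under $\mathbb Q_W$.

Fix $1\le j<K$ and one of the $2d$ coordinates. Write $a$ for its value in $\omega_j$ and $b$ for its value in $\omega_{j+1}$. Since $\tau_j=2\tau_{j+1}$, the function $U_{j+1}$ depends on $(a,b)$ only through $2a+b$.

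For $t>-1$, let $U_j^t$ be $U_j$ with $a$ replaced by $(1+t)a$. In the integral defining $U_j^t$, write the integration variable as $b-2ta$ and discard the region $b\le0$. This gives
$$e^{(U_j-U_j^t)/\tau_{j+1}}\ge e^{2ta}\,\mathbb E\big[(1-2ta/b)_+^{K-1}\mid\omega_1,\dots,\omega_j\big].$$
Taking square roots and applying Jensen's inequality, we obtain
$$e^{(U_j-U_j^t)/\tau_j}\ge e^{ta}\,\mathbb E\big[(1-2ta/b)_+^{(K-1)/2}\mid\omega_1,\dots,\omega_j\big].$$
On the other hand, the substitution $a\mapsto(1+t)a$ in the integral for $\mathbb Ea^2$ gives
$$\mathbb Ea^2=(1+t)^{K+2}\,\mathbb E\big[a^2e^{-ta}e^{(U_j-U_j^t)/\tau_j}\big].$$
Consequently,
$$\mathbb E\big[a^2(1-2ta/b)_+^{(K-1)/2}\big]\le(1+t)^{-K-2}\,\mathbb Ea^2\qquad(t>-1). \tag{8}$$

Multiply (8) by $t$ and integrate over $t>0$. The two Beta integrals yield
$$\frac{\mathbb Eb^2}{(K+1)(K+3)}\le\frac{\mathbb Ea^2}{K(K+1)},\qquad\text{that is,}\qquad \mathbb Eb^2\le\Big(1+\frac3K\Big)\mathbb Ea^2. \tag{9}$$
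For $t<0$, Bernoulli's inequality bounds the left side of (8) from below by $\mathbb Ea^2+(K-1)|t|\,\mathbb E[a^3/b]$. Letting $t\uparrow0$ gives $\mathbb E[a^3/b]\le\frac{K+2}{K-1}\mathbb Ea^2$. Since $ab\ge2a^2-a^3/b$, it follows that
$$\mathbb E(a-b)^2\le\Big(\frac3K+\frac6{K-1}\Big)\mathbb Ea^2\le\frac{12}K\,\mathbb Ea^2. \tag{10}$$

The oscillation of $W$ is at most $2d=\tau_1$, so $\omega_1$ has density at most $e$ with respect to $\mathbb P$. Each coordinate of $\zeta_1$ therefore has second moment at most $2eK$, which proves (7) for $m=1$. Each coordinate of $\omega_1$ has second moment at most $eK(K+1)$, so (9) gives $\mathbb Ea^2\le e^4K(K+1)$ at all $K$ levels. By (10), $\mathbb E(a-b)^2\le16e^4K\le900K$. Minkowski's inequality over the $2d$ coordinates completes the proof of (7).

**Bounds for quadratic terms.** Let $W,\widetilde W$ be 2-Lipschitz, and put $\xi=\mu_W-\mu_{\widetilde W}$. Let $\Gamma$ be a kernel that is 1-Lipschitz in each variable. We claim that, for every continuous $W'$,
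$$\lambda\,|\Gamma(\xi,\xi)|\le D(W,W')+D(\widetilde W,W'). \tag{11}$$

Extrapolate $X$ from its first $m$ steps by repeating the last of them:
$$Y_m=\sum_{j=1}^K\tau_j\zeta_{\min(j,m)}.$$
Then $Y_0=0$, $Y_K=X$ and $|Y_m-Y_{m-1}|\le2\tau_m|\zeta_m-\zeta_{m-1}|$. By (7), this increment has $L_2$ norm at most $r_m=120\,d\sqrt K\,\tau_m$ under both $\mathbb Q_W$ and $\mathbb Q_{\widetilde W}$.

Use primes for a second copy of the variables, and write
$$\Gamma(\Pi X,\Pi X')=\Gamma(0,0)+\sum_{m=1}^K\big[\Gamma(\Pi Y_m,\Pi Y_m')-\Gamma(\Pi Y_{m-1},\Pi Y_{m-1}')\big].$$
Integrate against $(\mathbb Q_W-\mathbb Q_{\widetilde W})^{\otimes2}$. The constant contributes zero. The $m$th bracket depends only on the first $m$ steps of each copy, and its absolute value is at most $|Y_m-Y_{m-1}|+|Y_m'-Y_{m-1}'|$. By Lemma 1, applied with $\phi=1$ and with $\phi=|Y_m-Y_{m-1}|$, it contributes at most $2(2\mathsf H_m)(2r_m\mathsf H_m)$. Hence
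$$|\Gamma(\xi,\xi)|\le960\,d\sqrt K\sum_m\tau_m\mathsf H_m(W,\widetilde W)^2 .$$
Now $\mathsf H_m(W,\widetilde W)^2\le2\mathsf H_m(W,W')^2+2\mathsf H_m(\widetilde W,W')^2$, and (11) follows from (6).

**Bounds for the parameter variation.** Let
$$W^\flat(\theta)=\min_{\theta'\in\Omega}\{W(\theta')+|\theta-\theta'|\}.$$
This function is 1-Lipschitz and does not exceed $W$. We claim that every 2-Lipschitz $W$ satisfies
$$D(W,W^\flat)\le\Phi(W)-\Phi(W^\flat)\le\varepsilon. \tag{12}$$

The first inequality follows from (5). For the second, it suffices to compare the functions $U_{K-1}$. With $\tau=\tau_K$, put
$$v(x)=-\tau\log\mathbb E_{\mathbb P}\exp\big(-W(\Pi(x+\tau\zeta_K))/\tau\big),$$
and define $v^\flat$ in the same way from $W^\flat$.

Each coordinate of $\zeta_K$ is a Laplace variable plus an independent variable. The density of $\zeta_K$ thus changes by a factor of at most $e^{|h|}$ under a shift by $h$, so $v$ is 1-Lipschitz. Jensen's inequality gives $v\le W\circ\Pi+4dK\tau$. For any $x$ and any $\theta'\in\Omega$, there is $x'$ in the same unit cube as $x$ with $\Pi x'=\theta'$ and $|x-x'|=|\Pi x-\theta'|$. Therefore
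$$v\le W^\flat\circ\Pi+4dK\tau .$$
Next,
$$W^\flat(\Pi x)-W^\flat(\Pi(x+\tau\zeta_K))\le\min(\tau|\zeta_K|,d)\le(1-\tau)\tau|\zeta_K|+\tau d,$$
and $\mathbb E_{\mathbb P}\,e^{(1-\tau)|\zeta_K|}\le\tau^{-2dK}$. Since $\log(1/\tau)\le K$, we obtain
$$v^\flat\ge W^\flat\circ\Pi-d\tau(1+2K^2).$$
Thus $v-v^\flat\le4dK^2\tau=\varepsilon$, which proves (12).

**The update law.** Put $\Gamma_0=0$ and
$$\Gamma_{k+1}(\theta,\theta')=\max_{\eta,\eta'\in\Omega}\big\{\Gamma_k(\eta,\eta')+|g_k(\eta)-g_k(\eta')|-f_k(\eta)-f_k(\eta')-|\theta-\eta|-|\theta'-\eta'|\big\}.$$
These kernels are symmetric and 1-Lipschitz in each variable. Unrolling the recursion shows that $\max\Gamma_{n+1}=\operatorname{Amb}_n$. The choice $(\eta,\eta')=(\theta,\theta')$ gives
$$|g_k(\theta)-g_k(\theta')|\le(\Gamma_{k+1}-\Gamma_k)(\theta,\theta')+f_k(\theta)+f_k(\theta'). \tag{13}$$

Start from $W_0=0$ and $\mu_0=\mu_{W_0}$. At time $k$, choose a probability measure $\mu_{k+1}$ that solves
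$$\begin{aligned}
\hat g_k&=\int g_k\,d\mu_{k+1},\\
W_{k+1}&=W_k^\flat+\lambda\big(2f_k-|g_k-\hat g_k|+2\Gamma_{k+1}\mu_{k+1}-2\Gamma_k\mu_k\big),\\
\mu_{k+1}&=\mu_{W_{k+1}} .
\end{aligned}\tag{14}$$
The first two lines define a map $\mu_{k+1}\mapsto W_{k+1}$ that is continuous from the weak topology to the uniform norm. A solution therefore exists by Lemma 2. Every $W_k$ has Lipschitz constant at most $1+7\lambda\le2$.

**Lyapunov analysis.** Consider
$$\Psi_k=\Phi(W_k)-\lambda\,\Gamma_k(\mu_k,\mu_k).$$
Write $\mu=\mu_k$, $\mu^+=\mu_{k+1}$ and $\xi=\mu^+-\mu$. Integrating (13) against $\mu^+\otimes\mu^+$ and using Jensen's inequality, we get
$$\int\big(2f_k-|g_k-\hat g_k|\big)\,d\mu^+\ge(\Gamma_k-\Gamma_{k+1})(\mu^+,\mu^+).$$
By (14) and the symmetry of $\Gamma_k$,
$$\int(W_{k+1}-W_k^\flat)\,d\mu^+\ge\lambda\big[\Gamma_{k+1}(\mu^+,\mu^+)-\Gamma_k(\mu,\mu)+\Gamma_k(\xi,\xi)\big].$$
Insert this in (5). Then apply (11) with $W'=W_k^\flat$, followed by (12):
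$$\begin{aligned}
\Psi_{k+1}&\ge\Phi(W_k^\flat)-\lambda\Gamma_k(\mu,\mu)+\lambda\Gamma_k(\xi,\xi)+D(W_{k+1},W_k^\flat)\\
&\ge\Phi(W_k^\flat)-\lambda\Gamma_k(\mu,\mu)-D(W_k,W_k^\flat)\\
&\ge\Psi_k-2\varepsilon .
\end{aligned}$$
Since $\Psi_0=0$ and $N\varepsilon\le1$, we have $\Psi_{n+1}\ge-2$ for $n<N$.

Finally, fix a path and put $Z_k=W_k-2\lambda\Gamma_k\mu_k$ and $\theta_{-1}=\theta_0$. By (14),
$$Z_{k+1}(\theta_k)\le Z_k(\theta_{k-1})+2|\theta_k-\theta_{k-1}|+\lambda\big(2f_k(\theta_k)-|g_k(\theta_k)-\hat g_k|\big). \tag{15}$$
Both $W_{n+1}$ and $\Gamma_{n+1}$ have oscillation at most $2d$. Hence
$$-2\le\Psi_{n+1}\le Z_{n+1}(\theta_n)+2d+\lambda(\operatorname{Amb}_n+2d).$$
Summing (15) from $Z_0=0$ and dividing by $\lambda$ now gives (4). ∎

**Remark 2.** The proof does not bound the movement of the measures $\mu_k$. It only controls the quadratic quantity $\Gamma_k(\xi,\xi)$, because the correction term in (14) cancels the linear one. The lower bounds for metrical task systems therefore do not apply.

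## 5. Adaptive Observer Design

We return to system (1) and the residuals (2). Neither the horizon nor the smoother gain is known in advance, so both are selected on line. For each pair
$$\gamma\in\{\ell,2\ell,4\ell,\dots\},\qquad N\in\{2^{2^i}:i\ge0\},$$
consider the rule (14), started at time $0$, with $g_k=Hz_k/\gamma$. At time $k$, select the smallest $N>k$ and the smallest $\gamma$ for which $\operatorname{Amb}_k\le1$. Such a $\gamma$ exists because $\operatorname{Amb}_k\le(k+1)d\ell/\gamma$. The observer returns
$$\hat s_k=\gamma\,\hat g_k \tag{16}$$
from the selected rule. All these quantities depend only on $(u_j,y_j)_{j<k}$.

**Theorem 2.** *Let system (1) satisfy Assumption 1. For every $T\ge2$, every input $u$ and every trajectory with that input, the observer (16) satisfies*
$$\sum_{k\le T}|\hat s_k-s_k|\le c\,\sqrt{\log T}\,\big(1+\gamma_T(u)\big)\,\mathcal J .$$

*Proof.* By Lemma 4(ii), $\operatorname{Amb}_k\le1$ for all $k\le T$ as soon as $\gamma\ge c\,\gamma_T(u)$. Every pair selected up to time $T$ therefore satisfies $\gamma\le c(1+\gamma_T(u))$. It also satisfies $N\le T^2$.

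Fix one such pair, and let $n\le T$ be the last time at which it is selected. Then $n<N$ and $\operatorname{Amb}_n\le1$. Apply Theorem 1 to the true parameter path and use Lemma 4(i). The sum of $|\hat s_k-Hz_k(\Theta_k)|$ over the instants at which this pair is selected is then at most $c\,\gamma\sqrt{\log N}\,\mathcal J$.

Both $\gamma$ and $\sqrt{\log N}$ run through geometric sequences, so the sum over all pairs is at most $c\sqrt{\log T}(1+\gamma_T(u))\mathcal J$. Lemma 4(i) bounds the remaining term $\sum_k|Hz_k(\Theta_k)-s_k|$. ∎

The hypotheses can be checked by LMIs, using the polytopic description of increments of Zemouche et al. (2008).

**Corollary 1.** *Let $\mathcal X$ be compact and convex, and let $F$ be uniformly Lipschitz in $\theta$. Suppose that $F(x,u,\theta)-F(x',u,\theta)$ can always be written as $\mathcal A(x-x')$ with $\mathcal A\in\operatorname{conv}\{\mathcal A_1,\dots,\mathcal A_p\}$. Let $M$ be a matrix such that $MF$ does not depend on $\theta$. Assume that there are matrices $P=P^T>0$, $R$, $S=S^T$ and $\Lambda$ such that, for all $i$,*
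$$\begin{bmatrix}-P&\mathcal A_i^TP-C^TR^T\\ *&-P\end{bmatrix}<0,\qquad
\begin{bmatrix}-S&0\\0&S\end{bmatrix}+\Lambda\mathcal N_i+\mathcal N_i^T\Lambda^T<0,$$
*where*
$$\mathcal N_i=\begin{bmatrix}-M\mathcal A_i&M\\ C&0\\0&C\end{bmatrix}.$$
*Then one observer satisfies $\sum_{k\le T}|\hat x_k-x_k|\le c\sqrt{\log T}\,\mathcal J$ for all inputs and all $T\ge2$.*

*Proof.* Let $G(z,u,y,\theta)$ be the projection of $F(z,u,\theta)+P^{-1}R(y-Cz)$ onto $\mathcal X$ in the norm defined by $P$. The first LMI and a Schur complement give Assumption 1.

Take two trajectories with the same input and output. Put $e_j=x_j-x_j'$ and
$$n_j=\big(M(w_j-w_j'),\,Ce_j,\,Ce_{j+1}\big).$$
Then $\sum_j|n_j|\le c(\mathcal J+\mathcal J')$. The second LMI and Young's inequality give, for some $\kappa>0$,
$$e_{j+1}^TSe_{j+1}-e_j^TSe_j\le-\kappa|e_j|^2+c|n_j|^2 .$$
Multiply by $\beta^{2|j-k|}$ and sum by parts over $0\le j<T$. If $\beta<1$ is close enough to $1$, the negative term absorbs the differences of the weights. Since $e_0$ and $e_T$ are bounded,
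$$|e_k|^2\le c\Big(\beta^{2k}+\beta^{2(T-k)}+\sum_j\beta^{2|j-k|}|n_j|^2\Big).$$
Taking square roots and summing gives $\sum_k|e_k|\le c(\mathcal J+\mathcal J')$.

Consider a smoother that returns a trajectory consistent with the record whose $\mathcal J'$ is within a factor two of the infimum. Its gain is at most $3c$. Theorem 2 with $H=I$ completes the proof. ∎

**Remark 3.** For the Cho-Rajamani form $F=Ax+\phi(x,u)+bf(x,u)\theta$, any $M$ with $Mb=0$ can be used. There is no matching equality between $P$, $b$ and $C$, and $S$ may be indefinite.

For comparison, convex chasing removes the logarithm when the residuals are convex.

**Corollary 2.** *If Assumption 1 holds with $G$ jointly affine in $(z,\theta)$, then one observer has gain at most $c(1+\gamma_T(u))$ for all $T$ and $u$.*

*Proof.* Each $z_k$ is affine, so $f_k$ extends to a convex 1-Lipschitz function on $\mathbb R^d$. Apply Lemma 3 to $f_k+\operatorname{dist}(\cdot,\Omega)$ and clip the result to $\Omega$. This gives a causal path $\hat{\boldsymbol\theta}$ of cost at most $(d+1)(d+\operatorname{cost}(\Theta_0,\dots,\Theta_T))$. Put $\hat s_k=Hz_k(\hat\theta_k)$ and apply both parts of Lemma 4. ∎

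## 6. Worst-Case Examples

We consider two systems with one parameter, the output $y=x^{(2)}$ and the initial guess $\bar x=0$. The disturbances are added as in (1).

The first system has $\mathcal X=[-1,1]^2$, $\mathcal U=[0,1]^2$ and $H=I$. For an integer $r\ge1$, it is
$$x^{(i)}_{k+1}=\big(u_k^{(i)}\big)^{2r+1}\cos\big(\pi\Theta_k/u_k^{(i)}\big),\qquad i=1,2, \tag{17}$$
with the value $0$ at $u^{(i)}=0$. Each differentiation lowers the power of $u^{(i)}$ by at most two, so the right-hand side is of class $C^r$.

The second system has the state $(x^{(1)},x^{(2)},p,q)\in[-1,1]^4$, the input set $\mathcal U=[0,1]^3$ and $s=x^{(1)}$:
$$\begin{aligned}
x^{(i)}_{k+1}&=u_k^{(i)}p_k,\qquad i=1,2,\\
\begin{bmatrix}p_{k+1}\\q_{k+1}\end{bmatrix}&=\frac{1-u_k^{(3)}}4\begin{bmatrix}2\Theta_k-1&-1\\1&0\end{bmatrix}\begin{bmatrix}p_k\\q_k\end{bmatrix}+\begin{bmatrix}1\\\Theta_k-\tfrac12\end{bmatrix}u_k^{(3)} .
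\end{aligned}\tag{18}$$
Its matrices are affine in $\Theta$ and in each input. The sector nonlinearity transformation therefore puts it exactly in the T-S form of Srinivasarengan et al. (2017).

Both systems satisfy Assumption 1 with $G=F$. For (18), one can take $\rho=1/2$ and the norm $\max(|x^{(1)}|/2,|x^{(2)}|/2,|p|,|q|)$.

**Theorem 3.** *There is an absolute constant $\gamma_0$ with the following property. For each of the systems (17) and (18) and every sufficiently large $T$, there is an input $u$ with $\gamma_T(u)\le\gamma_0$ for which the gain of every observer is at least*

*(a) $c_r\sqrt{\log T}$ for (17), where $c_r>0$ depends only on $r$;*

*(b) $c\sqrt{\log\log T}$ for (18).*

*Proof.* The input repeatedly writes a function of the parameter into the unmeasured state, and only afterwards into the measured one.

**Probes.** Let $m\ge16$ be a power of two. A *probe* of order $m$ into $x^{(i)}$ is the following input segment.

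- For (17), it is one step with $u^{(i)}=1/m$ and the other input zero. Put $a_m=m^{-2r-1}$ and $\vartheta=\Theta$.
- For (18), it is one step with $u^{(3)}=1$, then $m$ steps of zero input, then one step with $u^{(i)}=1$. All unspecified inputs are zero. Put $a_m=4^{-m}$, and define $\vartheta\in[1/3,2/3]$ by $\Theta-\frac12=\cos\pi\vartheta$.

For a constant parameter and no disturbance, a probe ends with
$$x^{(i)}=a_m\cos(\pi m\vartheta). \tag{19}$$
For (18), this follows from the three-term recurrence for cosines. All other values of $x^{(1)}$ and $x^{(2)}$ produced during the probe are zero. In both cases, the right side of (19) is a $4ma_m$-Lipschitz function of $\Theta$.

On a general trajectory, evaluate (19) at the first parameter value of the probe. By contraction, the actual final value differs from it by at most an absolute constant times the sum of $|\Delta\Theta_k|+|w_k|$ over the probe.

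**The input.** A *round* of order $m$ consists of $1/(ma_m)$ probes into $x^{(1)}$, followed by equally many probes into $x^{(2)}$. Fix an integer $L\ge1$. For $0\le n<L$, the points of *level* $n$ are the odd multiples of $2^{-n-1}$ in $(0,1)$. Go through all these points in increasing order, and for each point of level $n$ perform one round of order $m_n=2^{n+4}$.

The total length is at most $2^{c\,rL}$ for (17), and at most $2^{c\,2^L}$ for (18). Choose the largest $L$ that fits in the horizon, and pad the input with zeros. Then $L\ge c\,r^{-1}\log T$ in the first case and $L\ge c\log\log T$ in the second.

**The smoother.** Match the probes in the two halves of each round in order. At the end of a probe into $x^{(1)}$, estimate $x^{(1)}$ by the output at the end of the matching probe. At all other instants, estimate it by $0$. For (17), estimate $x^{(2)}$ by $y$.

Within one round, the parameter mismatch between matching probes contributes at most
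$$\frac1{ma_m}\cdot4ma_m\sum_{\text{round}}|\Delta\Theta_k|=4\sum_{\text{round}}|\Delta\Theta_k| .$$
In the remaining error terms, the initial error and each increment, disturbance and noise sample are counted a bounded number of times. Hence $\gamma_T(u)\le\gamma_0$.

**The observer.** Fix an observer. We use trajectories without disturbances, starting at $0$, on which the parameter is constant in each round and $\cos(\pi m\vartheta)=\pm1$. The outputs, and the values of $x^{(1)}$, are then determined by one sign per round.

The observer's estimates in the first half of a round depend only on the signs of the earlier rounds. For one of the two signs of the current round, its total error on $x^{(1)}$ in that half is at least $a_m/(ma_m)=1/m$. Choose the signs successively in this way. The total error is at least
$$\sum_{n<L}2^n/m_n=L/16 .$$

It remains to realize these signs with little drift. We use a Takagi-type function $\vartheta(t)$ on $[0,1]$, starting from the constant $1/2$. For $n=0,\dots,L-1$ and each point $t$ of level $n$, add a tent function with its peak at $t$ and support of length $2^{-n}$. Choose its height, of absolute value at most $1/m_n$, so that $\cos(\pi m_n\vartheta(t))$ equals the required sign. Tents of later levels vanish at $t$, so all the requirements hold at the end. Moreover, $|\vartheta-\frac12|\le\sum_n1/m_n\le\frac18$, so the corresponding parameter lies in $\Omega$.

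The derivatives of the tents are multiples of distinct Haar functions, with absolute value at most $1/8$. By orthogonality,
$$\int_0^1|\vartheta'|\le\Big(\int_0^1|\vartheta'|^2\Big)^{1/2}\le\frac{\sqrt L}8 .$$
Use the value $\vartheta(t)$ in the round attached to $t$, and keep the last value during the padding. The resulting trajectory has $\mathcal J\le1+\pi\sqrt L/8\le2\sqrt L$. The gain of the observer is therefore at least $\sqrt L/32$, which proves (a) and (b). ∎

**Remark 4.** The input in Theorem 3 does not depend on the observer. The lower bounds remain valid if the observer knows the whole input in advance and may use the current output $y_k$.

## 7. Concluding Remarks

For systems with parameters in a box and a Lipschitz, contractive known-parameter observer, the worst-case ratio between the $\ell_1$ gain of the best observer and $1+\gamma_T(u)$ has order $\sqrt{\log T}$. One observer attains the upper bound for all inputs and horizons, and no finite amount of smoothness improves the order. The ratio is bounded when the known-parameter observer is jointly affine in the state and the parameter.

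The observer (16) propagates functions on $\Omega$ and $\Omega^2$ and solves a fixed-point equation at every step. It shows what is achievable, and no claim of computational efficiency is made. For polynomial T-S models such as (18), the results place the worst-case ratio between the orders $\sqrt{\log\log T}$ and $\sqrt{\log T}$. Its exact order for that class remains open.

## References

Argue, C.J., Gupta, A., Guruganesh, G. and Tang, Z. (2020). Chasing convex bodies with linear competitive ratio, *ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1905.11877.

Besançon, G. (2000). Remarks on nonlinear adaptive observer design, *Systems & Control Letters* 41(4).

Bubeck, S., Coester, C. and Rabani, Y. (2023). The randomized $k$-server conjecture is false!, *ACM Symposium on Theory of Computing*.

Bubeck, S., Cohen, M.B., Lee, J.R. and Lee, Y.T. (2019). Metrical task systems on trees via mirror descent and unfair gluing, *ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1807.04404.

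Cho, Y.M. and Rajamani, R. (1997). A systematic approach to adaptive observer synthesis for nonlinear systems, *IEEE Transactions on Automatic Control* 42(4).

Chong, M.S., Nešić, D., Postoyan, R. and Kuhlmann, L. (2015). Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework, *IEEE Transactions on Automatic Control* 60(9).

Coester, C. and Lee, J.R. (2019). Pure entropic regularization for metrical task systems, *Conference on Learning Theory*; arXiv:1906.04270.

Doron-Arad, I., Mehalel, I. and Mossel, E. (2026). Online realizable regression and applications for ReLU networks, *Conference on Learning Theory*; arXiv:2602.19172.

Muntwiler, S., Köhler, J. and Zeilinger, M.N. (2023). MHE under parametric uncertainty: Robust state estimation without informative data, arXiv:2312.14049.

Sabag, O. and Hassibi, B. (2021). Regret-optimal filtering, *International Conference on Artificial Intelligence and Statistics*.

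Sellke, M. (2020). Chasing convex bodies optimally, *ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1905.11968.

Srinivasarengan, K., Ragot, J., Aubrun, C. and Maquin, D. (2017). An adaptive observer design approach for discrete-time nonlinear systems, arXiv:1704.05388.

Talagrand, M. (2006). The Parisi formula, *Annals of Mathematics* 163(1).

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

Yu, J., Gupta, V. and Wierman, A. (2023). Online adversarial stabilization of unknown linear time-varying systems, arXiv:2304.02878.

Zemouche, A., Boutayeb, M. and Bara, G.I. (2008). Observers for a class of Lipschitz systems with extension to $H_\infty$ performance analysis, *Systems & Control Letters* 57(1).
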